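# An elementary proof that the Reduction Ansatz is generic in design centering

Claude

*Autonomous unpublished manuscript*

**Summary.** We study design centering problems with a compact container and a single body. One inequality of the body depends on the design parameter, and the others define a compact set. A theorem of O. Stein asserts that, for generic defining functions, the Reduction Ansatz holds for the active constraints at every local maximizer. We give a short proof for $C^d$ data, $2\le d\le\infty$, which needs no transversality theorem and no manifolds of matrices. It includes the second order condition, whose verification was omitted in the original article.

The optimality conditions of both levels form a square system which is linear in the defining functions. Every degeneracy adds one equation to this system, and Fubini's theorem shows that the enlarged system is generically unsolvable.

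**Key words:** Design centering, Reduction Ansatz, Genericity, Polynomial interpolation.

## 1 Introduction

**Design Centering.** With $J=\{1,\dots,p\}$ and $L=\{1,\dots,s\}$, let the sets

$$C=\{y\in\mathbb R^m \mid c_j(y)\le 0,\ j\in J\},\qquad Y=\{y\in\mathbb R^m\mid v_\ell(y)\le 0,\ \ell\in L\}$$

be nonempty and compact, and put $B(x)=\{y\in Y\mid w(x,y)\le 0\}$. Following Stein [12], we treat the problem

$$DC:\qquad \max_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad B(x)\subset C .$$

Its feasible set is called $M$. All defining functions are at least twice continuously differentiable.

**The Reduction Ansatz.** For $x\in M$, each point of

$$B_0^j(x)=\{y\in B(x)\mid c_j(y)=0\}$$

is a global maximizer of the lower level problem

$$Q^j(x):\qquad \max_y\ c_j(y)\quad\text{subject to}\quad v_\ell(y)\le 0,\ \ell\in L,\quad w(x,y)\le 0 .$$

We call the elements of $\bigcup_{j\in J}B_0^j(x)$ *contact points*. A maximizer of a problem with finitely many inequality constraints is *nondegenerate* if it has three properties:

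- **LICQ:** the gradients of the active constraints are linearly independent.
- **SCS:** the Lagrange multipliers of the active constraints are positive.
- **SOSC:** the Hessian of the Lagrangian is negative definite on the tangent space, that is, on the orthogonal complement of the active gradients.

The *Reduction Ansatz* holds at $x\in M$ if, for all $j$, every $y\in B_0^j(x)$ is nondegenerate for $Q^j(x)$. As in [12], nothing is required of inactive constraints, for which $B_0^j(x)=\emptyset$. Under the Reduction Ansatz, finitely many smooth inequalities describe $M$ near $x$ ([4]).

The main result of [12] is that, generically, the Reduction Ansatz holds at all local maximizers of $DC$, with at most $n$ contact points. The proof there derives a first order condition from tangent cones. It then applies multi-jet transversality to manifolds defined by the ranks of matrices and submatrices, and extracts LICQ and SCS from a codimension formula. SOSC is stated without proof.

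Günzel, Jongen and Stein [3] and Jongen and Shikhman [10] later proved genericity results for symmetric versions of the Reduction Ansatz in general semi-infinite programming. In their setting the lower level objective may be perturbed by functions of $x$, which is not allowed in $DC$. Finite-dimensional perturbations are used in [11] for nonlinear programs and in [7] for bilevel programs. The latter article obtains lower level regularity at almost every $x$, which does not settle the question at the maximizers.

**The method.** We keep the multipliers as unknowns instead of eliminating them by rank conditions. A surplus contact point, a failure of LICQ and a failure of SCS then all mean that some multiplier is zero, and a failure of SOSC means that a determinant is zero. One elementary lemma excludes both events.

The ingredients of that lemma are classical. Perturbation by polynomials goes back to Thom, and it is combined with Hermite interpolation in [6]. The idea of using only the easy case of Sard's theorem is due to Gromov and is developed in [1]. Treating the lower level objective and constraints alike is in the spirit of [3].

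Apart from calculus and the separation of convex sets, we use the following textbook facts.

- **(O)** (See [2, 9].) At a local maximizer of $g_0$ subject to finitely many constraints $g_i\le0$, all of class $C^2$, a Fritz John relation $\alpha\nabla g_0-\sum\beta_i\nabla g_i=0$ holds. The sum runs over the active constraints, and the multipliers are nonnegative and not all zero. Under LICQ one can take $\alpha=1$, and the Hessian of $g_0-\sum\beta_ig_i$ is then negative semidefinite on the tangent space.
- **(N)** The zeros of a nonzero polynomial form a Lebesgue null set. A measurable set is null if almost all of its slices are null (Fubini). A $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ takes null sets to null sets.
- **(B)** In the Whitney topology, countable intersections of open dense sets are dense ([5, Chapter 2, Theorem 4.4]).

Sections 2 and 3 contain the complete proof of the main result, Theorem 1. Section 4 uses the same lemma to recover the two other genericity statements of [12], and Section 5 comments on the second order condition.

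## 2 A first order optimality condition

The following lemma is a version of [12, Theorem 2]. We prove it by passing to complements, as in [12, Section 4], and applying John's separation argument [8].

**Lemma 1.** *At a local maximizer $\bar x$ of $DC$ there are $r\ge0$ distinct contact points $y^1,\dots,y^r$ with $w(\bar x,y^k)=0$, and numbers $\mu_0,\dots,\mu_r\ge0$, not all zero, such that*

$$\mu_0\nabla f(\bar x)+\sum_{k=1}^r\mu_k\nabla_xw(\bar x,y^k)=0. \tag{1}$$

*Proof.* A point $x$ is feasible exactly if $w(x,\cdot)>0$ on $Y\setminus C$. Hence $w(\bar x,\cdot)\ge0$ on the compact set $K=\overline{Y\setminus C}$. Let $Z$ be the set of its zeros in $K$. A point of $Z$ lies in $B(\bar x)\subset C$ and is a limit of points outside $C$, so it is a contact point. It suffices to show that the origin lies in the convex hull of the compact set

$$S=\{\nabla f(\bar x)\}\cup\{\nabla_xw(\bar x,y)\mid y\in Z\}.$$

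Otherwise some $\xi$ has a positive inner product with every element of $S$. By compactness there is an open set $U\supset Z$ such that $\langle\nabla_xw(\bar x+t\xi,y),\xi\rangle>0$ for all $y\in U$ and all $t$ in some interval $[0,t_0]$ with $t_0>0$. Thus $w(\bar x+t\xi,\cdot)>0$ on $K\cap U$ for small $t>0$. The same holds on the compact set $K\setminus U$, where $w(\bar x,\cdot)$ is positive. So for small $t>0$ the point $\bar x+t\xi$ is feasible and has a larger value of $f$ than $\bar x$, a contradiction. □

## 3 Genericity of the Reduction Ansatz

**The space of problems.** Fix $2\le d\le\infty$. Let $\mathbb D^d$ be the space of all tuples $u=(f,c,v,w)$ of $C^d$ functions, where $f$ depends on $x$, the functions $c$ and $v$ on $y$, and $w$ on $(x,y)$. We regard $u$ as one real function on a disjoint union of Euclidean spaces and use the Whitney topology $C^d_s$. A basic neighborhood is given by bounding the derivatives of the perturbation, up to a finite order not exceeding $d$, by a positive continuous function. A property is *generic* if it holds on a countable intersection of open dense sets. Countably many generic properties therefore hold simultaneously for generic $u$.

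Let $\mathbb Q^d\subset\mathbb D^d$ consist of the tuples for which $C$ and $Y$ are nonempty and compact. The interior of $\mathbb Q^d$ is dense in $\mathbb Q^d$. To see this, subtract from all $c_j$ and $v_\ell$ a small nonnegative bump function which is positive on $C\cup Y$. Then $\max_jc_j$ and $\max_\ell v_\ell$ are negative somewhere and positive outside a ball, and these are open conditions. Hence a generic property in $\mathbb D^d$ is generic in $\mathbb Q^d$ and, by (B), holds on a dense subset of $\mathbb Q^d$.

**One equation too many.** Fix $r\ge0$ and consider the points

$$z=(x,y^1,\dots,y^r,\theta)$$

with pairwise distinct $y^k$, where $\theta$ is a vector of additional real unknowns. They form an open set $\Omega\subset\mathbb R^N$. Let $T_zu$ be the vector of all values, first derivatives and second derivatives of $f$ at $x$, of $c$ and $v$ at each $y^k$, and of $w$ at each $(x,y^k)$. Mixed derivatives are listed once.

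Let $P\subset\mathbb D^d$ be the finite-dimensional space of tuples of polynomials of degree at most $3r+2$. Then *$T_z$ is surjective on $P$ for every $z\in\Omega$*. Indeed, given distinct points $a^1,\dots,a^r$, the polynomial

$$\prod_{l\ne k}\langle\,\cdot-a^l,\ a^k-a^l\rangle^3$$

is nonzero at $a^k$ and vanishes, with its first and second derivatives, at the other points. Its product with a suitable quadratic polynomial has any prescribed derivatives of order at most two at $a^k$. Summing over $k$ gives the required interpolant.

**Lemma 2.** *Let $F(\theta,T)\in\mathbb R^N$ and $\Delta(\theta,T)\in\mathbb R$ be polynomial maps, where $N=\dim\Omega$. Assume:*

*(a) For every $\theta$, the map $F(\theta,\cdot)$ is linear and surjective, and it does not involve the second derivatives in $T$.*

*(b) For almost every $\theta$, there is a vector $T$ with $F(\theta,T)=0$ and $\Delta(\theta,T)\neq0$.*

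*Then for generic $u\in\mathbb D^d$ no $z\in\Omega$ solves*

$$F(\theta,T_zu)=0,\qquad \Delta(\theta,T_zu)=0. \tag{2}$$

*Proof.* Fix $u$. We first show that (2) is unsolvable for $u+q$, for almost every $q\in P$. In a basis of $P$, the equation $F(\theta,T_z(u+q))=0$ reads $A(z)q+b(z)=0$. By (a) and interpolation, $A$ and $b$ are of class $C^1$ and $A(z)$ has rank $N$. So $\Omega$ is covered by finitely many open sets $\Omega'$, on each of which $N$ fixed columns of $A$ are independent.

On $\Omega'$, solve for the corresponding $N$ coordinates of $q$ in terms of $z$ and the remaining coordinates $q'$. The solutions are then $q=\Phi(z,q')$, where

$$\Phi:\ \Omega'\times\mathbb R^{\dim P-N}\to P$$

is of class $C^1$ and affine in $q'$. The function $\Delta(\theta,T_z(u+\Phi(z,q')))$ is continuous. By (b) and interpolation, it is a nonzero polynomial in $q'$ for almost every $z$. By (N) its zero set is null. Since the domain and the target of $\Phi$ have equal dimension, the image of this zero set is null in $P$. These finitely many images contain every $q$ for which (2) is solvable for $u+q$.

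Now let $K\subset\Omega$ be compact. The set of $u$ for which (2) has no solution in $K$ is open, because $\|F\|+|\Delta|$ then has a positive minimum on $K$. To see that it is dense, multiply the components of $q$ by fixed smooth, compactly supported functions which equal one on a sufficiently large ball, and call the result $\chi q$. Then $T_z(u+\chi q)=T_z(u+q)$ for $z\in K$, and $u+\chi q\to u$ in $C^d_s$ as $q\to0$. The first part of the proof thus gives density. Finally, $\Omega$ is a countable union of compact sets. □

**The multiplier system.** Let $h_i$, $i\in I$, be the list $c_1,\dots,c_p,v_1,\dots,v_s,w$, all written as functions of $(x,y)$. For $r\ge0$ and $I_1,\dots,I_r\subset I$ consider the equations

$$h_i(x,y^k)=0,\qquad i\in I_k,\ 1\le k\le r, \tag{3}$$

$$\sum_{i\in I_k}\lambda_i^k\,\nabla_yh_i(x,y^k)=0,\qquad 1\le k\le r, \tag{4}$$

$$\mu_0\nabla f(x)+\sum_{k=1}^r\mu_k\nabla_xw(x,y^k)=0. \tag{5}$$

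We call a solution *proper* if the $y^k$ are distinct and none of the vectors $\lambda^1,\dots,\lambda^r,\mu$ is the zero vector. No signs are prescribed.

**Lemma 3.** *For generic $u\in\mathbb D^d$, every proper solution of every system (3)–(5) has the following properties.*

*(i) No component of $\lambda^1,\dots,\lambda^r,\mu$ is zero.*

*(ii) If $|I_k|\le m+1$ and $\lambda^k_{i_k}=1$ for some $i_k\in I_k$, then the matrix*

$$H_k=\begin{pmatrix}W_k&G_k^\top\\ G_k&0\end{pmatrix}$$

*is nonsingular. Here $W_k=\sum_{i\in I_k}\lambda_i^kD_y^2h_i(x,y^k)$, and $G_k$ has the rows $D_yh_i(x,y^k)$, $i\in I_k\setminus\{i_k\}$.*

*Proof.* After scaling, a proper solution satisfies $\lambda^k_{i_k}=1$ for all $k$ and $\mu_{k_0}=1$, with suitable indices. There are countably many choices of $r$, $I_k$, $i_k$ and $k_0$, so we may fix one. Let $\theta$ collect the other multipliers, and let $F$ be the left-hand side of (3)–(5). The number of unknowns is

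$$N=n+rm+\sum_k(|I_k|-1)+r=\sum_k|I_k|+rm+n,$$

which is the number of equations. The values in (3), the gradients $\nabla_yh_{i_k}(x,y^k)$ and the vector multiplied by $\mu_{k_0}$ make up $N$ different components of $T$. The corresponding columns of $F(\theta,\cdot)$ form an identity matrix, so condition (a) of Lemma 2 holds.

For (i), apply Lemma 2 with $\Delta$ equal to any component of $\theta$. Condition (b) holds with $T=0$.

For (ii), apply it with $\Delta=\det H_k$. To verify (b), let the rows of $G_k$ be distinct standard unit vectors, which is possible as $|I_k|-1\le m$. Let $D_y^2h_{i_k}(x,y^k)$ be the identity, determine $\nabla_yh_{i_k}(x,y^k)$ from (4), and set all other components of $T$ to zero. Then $F=0$ and $|\det H_k|=\det(G_kG_k^\top)=1$. □

**Theorem 1.** *Let $2\le d\le\infty$. For generic $(f,c,v,w)\in\mathbb Q^d$, and in particular on a $C_s^d$-dense subset of $\mathbb Q^d$, every local maximizer $\bar x$ of $DC$ has the following properties.*

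*(i) There are at most $n$ contact points $y^1,\dots,y^r$. Each lies in exactly one set $B_0^j(\bar x)$ and satisfies $w(\bar x,y^k)=0$.*

*(ii) The vectors $\nabla_xw(\bar x,y^k)$ are linearly independent, and (1) holds with $\mu_0,\dots,\mu_r>0$.*

*(iii) The Reduction Ansatz holds at $\bar x$: each contact point satisfies LICQ, SCS and SOSC in its lower level problem.*

*Proof.* Let $u\in\mathbb Q^d$ be as in Lemma 3. To each contact point $y$ we attach the set $I(y)=\{i\in I\mid h_i(\bar x,y)=0\}$, an index $j$ with $y\in B_0^j(\bar x)$, and a Fritz John relation for $Q^j(\bar x)$ at $y$. If we give the coefficient zero to any other $c_{j'}$ that vanishes at $y$, this relation is a nonzero solution of (4) with index set $I(y)$.

The points $y^k$ and the vector $\mu$ from Lemma 1 thus yield a proper solution of (3)–(5) with $x=\bar x$ and $I_k=I(y^k)$. Let $h_{i_k}$ be the function $c_j$ attached to $y^k$. By Lemma 3(i), *no proper solution has a zero multiplier*. This has four consequences.

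1. There is no further contact point, since we could append it with $\mu_{r+1}=0$.
2. The vectors $\nabla_xw(\bar x,y^k)$ are independent, since a nontrivial relation among them could replace $\mu$ and would have $\mu_0=0$. Hence $r\le n$.
3. LICQ holds at $y^k$, since a nontrivial relation among the active constraint gradients could replace $\lambda^k$ and would have $\lambda^k_{i_k}=0$.
4. All $\mu_k$ and all Fritz John multipliers are positive, and no second function $c_{j'}$ vanishes at $y^k$. In particular, SCS holds.

It remains to prove SOSC. Scale $\lambda^k$ so that $\lambda^k_{i_k}=1$. Then $W_k$ is the Hessian of the lower level Lagrangian, and $\ker G_k$ is the tangent space. LICQ gives $|I_k|\le m+1$, so $H_k$ is nonsingular by Lemma 3(ii). By (O), $W_k$ is negative semidefinite on $\ker G_k$. If $\eta\in\ker G_k$ and $\eta^\top W_k\eta=0$, semidefiniteness makes $W_k\eta$ orthogonal to $\ker G_k$. Hence $W_k\eta+G_k^\top\xi=0$ for some $\xi$. Then $(\eta,\xi)\in\ker H_k$, and so $\eta=0$. □

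## 4 Two further consequences

Theorem 1 does not depend on this section. We include it to show that Lemma 2 also gives the other genericity statements of [12].

**The codimension formula.** Let $x\in M$, and let $y^k\in B_0^{j_k}(x)$, $1\le k\le r$, be distinct. For $k\ge1$ let the rows of $A_k$ be the $y$-derivatives at $y^k$ of $c_{j_k}$ and of the $s_k$ active constraints of $Q^{j_k}(x)$, and put $m_k=m$. Let $A_0$ have the rows $Df(x)$ and $D_xw(x,y^k)$, $1\le k\le r$, and put $s_0=r$, $m_0=n$. Each $A_k$ then has size $(1+s_k)\times m_k$.

Write $\rho_k=\operatorname{rank}A_k$ and $\delta_k=s_k-\rho_k$. Choose any set $R_k$ of row indices of $A_k$, and let $\sigma_k$ be the loss of rank when these rows are deleted. The following inequality is relation (7) of [12], the subject of Theorem 5 there.

**Proposition 1.** *For generic $u\in\mathbb Q^d$, all such choices satisfy*

$$\sum_{k=0}^r\Big[\delta_k+\delta_k(m_k-s_k+\delta_k)+\sigma_k(1+\delta_k+\sigma_k-|R_k|)\Big]\le0. \tag{6}$$

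*Proof.* The linear relations among the rows of $A_k$ form a space of dimension $e_k=1+\delta_k$. Those with zero coefficients on $R_k$ form a subspace of dimension $e_k'=1+\delta_k+\sigma_k-|R_k|$. Write a basis of the relations as the rows of a matrix $E_k$ in reduced echelon form, with the columns in $R_k$ first. Its last $e_k'$ rows vanish on $R_k$. It has $\rho_k$ nonpivot columns, of which $|R_k|-(e_k-e_k')=\sigma_k$ lie in $R_k$. Given the pivot positions, $E_k$ is therefore described by $e_k\rho_k-e_k'\sigma_k$ entries. Collect these entries, for all $k$, in $\theta$.

Consider the equations $E_kA_k=0$, $0\le k\le r$, together with the vanishing of the $1+s_k$ function values at each $y^k$. The number of equations minus the number of unknowns is

$$\sum_{k=0}^re_km_k+\sum_{k=1}^r(1+s_k)-n-rm-\sum_{k=0}^r(e_k\rho_k-e_k'\sigma_k)
=\sum_{k=0}^r\big[s_k-m_k+e_k(m_k-\rho_k)+e_k'\sigma_k\big].$$

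This is the left-hand side of (6). The system is linear and surjective in $T$ for every $\theta$, because each $E_k$ has full row rank. If (6) fails, take the first $N$ equations as $F$ and the next one as $\Delta$. Lemma 2 shows that the system is generically unsolvable. Only countably many such systems occur. □

**The reduced problem.** In the situation of Theorem 1, normalize $\mu_0=\lambda^k_{i_k}=1$. Since $H_k$ is nonsingular, the equations (3) with $i\ne i_k$ and (4) define $C^1$ functions $y^k(x)$ and $\lambda^k(x)$ near $\bar x$. Put $\varphi_k(x)=h_{i_k}(x,y^k(x))$. The locally reduced problem ([4]) is to maximize $f$ subject to $\varphi_k\le0$, $1\le k\le r$. The next result is stated in [12, Section 5].

**Proposition 2.** *For generic $u\in\mathbb Q^d$, every local maximizer of $DC$ is a nondegenerate maximizer of its locally reduced problem.*

*Proof.* Let $-\gamma_k$ denote the component of $\lambda^k$ that belongs to $w$. For each system (3)–(5) that can arise in Theorem 1, normalized as above, let $\Delta$ be its Jacobian determinant with respect to $z$. This is a polynomial in $(\theta,T)$.

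We verify condition (b) of Lemma 2 when all $\gamma_k\ne0$. At every $y^k$ choose the data as in the proof of Lemma 3(ii), except that $\nabla_xw(x,y^k)$ is now the $k$-th unit vector. Let $D^2f(x)$ be the identity, and determine $\nabla f(x)$ from (5). Consider a kernel vector $(\dot x,\dot y^k,\dot\lambda^k,\dot\mu)$ of the Jacobian. Summing the linearized equations (3) with weights $\lambda_i^k$ gives $\dot x_k=0$ for $k\le r$. The linearization of (5) is $\dot x+(\dot\mu_1,\dots,\dot\mu_r,0,\dots,0)^\top=0$, so $\dot x=0$ and $\dot\mu=0$. Then $(\dot y^k,\dot\lambda^k)\in\ker H_k=\{0\}$. Thus (b) holds, and generically the Jacobian is nonsingular at every solution.

Differentiating $\varphi_k(x)=\sum_i\lambda_i^k(x)h_i(x,y^k(x))$ gives

$$\nabla\varphi_k(x)=-\gamma_k(x)\nabla_xw(x,y^k(x)),\qquad\gamma_k(x)>0.$$

So $\varphi_k$ is of class $C^2$, and Theorem 1(ii) yields LICQ and SCS for the reduced problem. Eliminating $y^k,\lambda^k$ and substituting $\mu_k=\nu_k\gamma_k(x)$ preserves nonsingularity of the Jacobian and turns (3)–(5) into

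$$\nabla f(x)-\sum_k\nu_k\nabla\varphi_k(x)=0,\qquad\varphi_k(x)=0,\quad 1\le k\le r.$$

Hence the bordered Hessian of the reduced problem is nonsingular, and SOSC follows as in the proof of Theorem 1. □

## 5 Final remarks

The determinants in Lemma 3(ii) are included because regularity of the first order system at a solution does not imply SOSC there. For $n=m=2$ take

$$f=x_2,\qquad c=(y_2,\ \|y\|^2-4),\qquad v=\|y\|^2-1,\qquad w=y_2+y_1^4+x_1y_1-x_2 .$$

The point $\bar x=0$ is feasible. It is a local maximizer, since $(0,x_2)\in B(x)$ for small $x$, and its only contact point is $y=0$. The normalized system (3)–(5) reads

$$y_2=0,\quad w=0,\quad \lambda(4y_1^3+x_1)=0,\quad 1+\lambda=0,\quad \mu y_1=0,\quad 1-\mu=0 .$$

Its Jacobian is nonsingular at the solution. Yet the lower level Lagrangian at $\bar x$ equals $-y_1^4$, so SOSC fails.

Like [12], this article treats bodies in which only one inequality depends on $x$. That assumption enters through Lemma 1, where it turns feasibility into positivity of one function on a fixed set.
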